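# Variance reduction by Helmholtz projection in adaptive biasing force methods: an exact formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the adaptive biasing force (ABF) method with its projected version (PABF) in the form in which they are run, with finitely many replicas and binned trajectory averages. We consider the algorithms which put a multiple $\theta$ of the divergence-free part of the estimated mean force back into the bias. PABF is $\theta=0$. When the reaction coordinate is a set of coordinates, ABF is $\theta=1$. In the limit of small bins, the asymptotic covariance of the estimated mean force is $(\Gamma^{-1}-\theta Q)^{-1}$, where $\Gamma$ is the covariance under the exact free energy bias and $Q$ projects on divergence-free fields. Hence the free energy estimate of PABF never has a larger asymptotic variance than that of ABF. When the formula blows up, ABF loses the Monte Carlo rate: its error decays like $t^{-\gamma}$, with $\gamma$ arbitrarily small, while PABF keeps the rate $t^{-1/2}$. Finally, for every reaction coordinate, negative values of $\theta$ improve on PABF, and $\theta\to-\infty$ is optimal among all consistent linear feedback rules.

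*Keywords:* adaptive biasing force; Helmholtz projection; variance reduction; self-interacting diffusion; stochastic approximation.

## 1. Introduction

### 1.1. *The model*

Let $V$ be a smooth potential on $\mathbb T^n$. We set the temperature to one, which amounts to rescaling $V$ and time. The dynamics $dX_t=-\nabla V(X_t)dt+\sqrt2\,dW_t$ samples the density proportional to $e^{-V}$, but it does so slowly when this density is multimodal.

A reaction coordinate is a smooth map $\xi:\mathbb T^n\to\mathbb T^m$, $1\le m<n$, whose Gram matrix $G_{jk}=\nabla\xi_j\cdot\nabla\xi_k$ is invertible. We write $\psi^\xi$ for the density of the image of $\psi\,dx$ by $\xi$. Functions on $\mathbb T^m$ are also viewed as functions on $\mathbb T^n$, through $\xi$. The free energy $A$ and the ideally biased density $\pi$ are
$$e^{-A}=(e^{-V})^\xi,\qquad \pi=e^{-V+A\circ\xi},$$
so that $\pi^\xi=1$. The local mean force $f$ (see [17]) and its centered version $\tilde f$ are defined by
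$$w_j=\sum_k(G^{-1})_{jk}\nabla\xi_k,\qquad f_j=w_j\cdot\nabla V-\operatorname{div}w_j,\qquad \tilde f=f-(\nabla A)\circ\xi .$$
They satisfy
$$\operatorname{div}(\pi w_j)=-\pi\tilde f_j,\qquad (\pi\tilde f)^\xi=0. \tag{1.1}$$
The second identity says that $\nabla A$ is the conditional mean of $f$.

We speak of the *coordinate case* when $\xi(x)=(x_1,\dots,x_m)$. Then $w_j=\nabla\xi_j$ and $f_j=\partial_jV$. This is the setting of the analysis in [1]. It includes the extended-variable formulation of an arbitrary reaction coordinate.

### 1.2. *The ABF and PABF methods*

Divide $\mathbb T^m$ into cubic bins $C_i$ of side $h$. Let $\mathcal V_h$ be the space of vector fields which are constant on each bin, and let $\Pi_h$ be the average over bins. We run $N\ge1$ replicas with a common biasing force $B_t$:
$$dX^l_t=(-\nabla V+B_t)(X^l_t)\,dt+\sqrt2\,dW^l_t,\qquad l=1,\dots,N. \tag{1.2}$$
The estimated mean force $F_t\in\mathcal V_h$ is defined by
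$$\nu_t(i)=\nu_0+\frac1N\sum_l\int_0^t1_{C_i}(X_s^l)\,ds,\qquad
\nu_t(i)F_t(i)=\frac1N\sum_l\int_0^t(1_{C_i}f)(X^l_s)\,ds. \tag{1.3}$$
The constant $\nu_0>0$ only serves to avoid empty bins. The estimated free energy $A_t$ is obtained from
$$\nabla A_t=P_hF_t,\qquad R_t=F_t-\nabla A_t,$$
where $P_h$ is a discrete Helmholtz projection. We call $R_t$ the residual.

The ABF method [7, 12] uses $B_t=\sum_jF_t^j\,\nabla\xi_j$. The PABF method of Alrachid and Lelièvre [1] uses $B_t=\nabla(A_t\circ\xi)$.

The purpose of PABF is to reduce variance. It is shown in [1] that the projection of a random field has a smaller integrated variance than the field itself. This does not compare the two algorithms, because they generate different fields $F_t$, and because ABF also ends with a projection when the free energy is computed. The comparison in [1] is numerical, and the later experiments of Hénin [11] gave mixed results.

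The entropy methods of [16, 1, 15, 6] concern mean-field equations, which have no statistical error. For trajectory averages, Benaïm, Bréhier and Monmarché [4] proved almost sure convergence of a projected algorithm. Ehrlacher, Lelièvre and Monmarché [9] proved that a projected and reweighted algorithm has the same asymptotic variance as the dynamics with frozen limiting bias. In both works the bias is a gradient. We know of no result on the statistical error of standard ABF, whose bias is not.

### 1.3. *Feeding back the residual*

For $\theta\in\mathbb R$, consider the bias
$$B_t=\nabla(A_t\circ\xi)+\theta\sum_jR_t^j\,w_j. \tag{1.4}$$
PABF is $\theta=0$. In the coordinate case, ABF is $\theta=1$. Our main result is that, as $h\to0$, the asymptotic covariance $\Sigma_\theta$ of $F_t$ is formally given by
$$\Sigma_\theta^{-1}=\Gamma^{-1}-\theta Q. \tag{1.5}$$
Here $\Gamma$ is the covariance obtained with the exact bias $\nabla(A\circ\xi)$, and $Q$ is the projection on divergence-free fields. There are three consequences.

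1. In the coordinate case, the asymptotic variance of $A_t$ is never larger for PABF than for ABF, and the difference is explicit.
2. ABF loses the rate $t^{-1/2}$ as soon as the other degrees of freedom reduce the mobility of $\xi$ by more than a factor two. Its convergence exponent is then this mobility. The exponent of PABF is always $1/2$.
3. The projection is not optimal. Negative values of $\theta$ do better, and therefore also do better than running the dynamics with the exact free energy.

Several of our tools are classical. We use the ODE method for self-interacting diffusions [3, 5]. The threshold $1/2$ and conditional central limit theorems are well known for stochastic approximations [19, 10] and urns [14], as are arguments showing that the limit in the slow regime is nonzero [20]. Proposition 2.1 is a fluctuation–response relation of the same type as the Einstein relation [21]. Negative feedback from the past is known to reduce variance for self-repellent samplers [8, 13], and the control variates of Theorem 2.3(3) are of the type introduced in [2]. What is new is that the fluctuation–response relation holds exactly on the part of the force that the Helmholtz projection removes, and that it leads to (1.5) and the three consequences above.

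The results are stated in Section 2 and illustrated on an example in Section 3. Section 4 contains the proofs.

## 2. Longtime fluctuations of the ABF and PABF methods

### 2.1. *Helmholtz projection and ideal covariance*

Let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\mathbb T^m;\mathbb R^m)$. Let $P$ be the orthogonal projection on gradients of periodic functions. Then $Q=I-P$ projects on divergence-free fields, constants included. The operator $P_h$ is the orthogonal projection on the gradients of a finite-dimensional space of Lipschitz functions. We assume:

**[H1]** $P_h\to P$ strongly in $L^2$, and $\sup_h\|P_h\|_{L^r\to L^r}<\infty$ for every $r\in(1,\infty)$.

This holds for trigonometric polynomials of degree at most $1/h$ in each variable, by the theorems of M. Riesz and Calderón–Zygmund. It also holds for the $Q^1$ elements used in [1]. In that case $P_h$ is the product of local averaging and interpolation operators with a discrete Fourier multiplier of Marcinkiewicz type.

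For $a\in L^2(\mathbb T^m;\mathbb R^m)$, let $\chi_a\in H^1(\mathbb T^n)/\mathbb R$ solve
$$\int\nabla\chi_a\cdot\nabla v\,\pi=\int (a\cdot\tilde f)\,v\,\pi\qquad\forall v\in H^1(\mathbb T^n). \tag{2.1}$$
Define the operator $\Gamma$ and the number $\kappa$ by
$$\langle a,\Gamma b\rangle=2\int\nabla\chi_a\cdot\nabla\chi_b\,\pi,\qquad \kappa=\tfrac12\|Q\Gamma Q\|. \tag{2.2}$$
Thus $\langle a,\Gamma a\rangle$ is the asymptotic variance of $t^{-1/2}\int_0^t(a\cdot\tilde f)(X_s)\,ds$ under the exact bias. The operator $\Gamma$ is symmetric and nonnegative. It is compact, because $L^2$ embeds compactly in $H^{-1}$.

### 2.2. *Feedback rules*

A *rule* is a choice $B_t=\mathcal R_hF_t$, where $\mathcal R_h$ is a linear map from vector fields on $\mathbb T^m$ to vector fields on $\mathbb T^n$ which satisfies:

**[H2]** $\mathcal R_h\mathcal V_h\subset L^\infty$, and $\sup_h\|\mathcal R_h\|_{L^r\to L^r}<\infty$ for every $r\in(1,\infty)$. As $h\to0$, $\mathcal R_h\to\mathcal R$ and $\mathcal R_h^*\to\mathcal R^*$ strongly in $L^2$. The limit is consistent: $\mathcal R\nabla g=\nabla(g\circ\xi)$ for all $g\in H^1(\mathbb T^m)$.

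ABF is a rule for every $\xi$. By [H1], so is (1.4), which we call the *$\theta$-rule*. Since $|F_t|\le\|f\|_\infty$, the drift in (1.2) is bounded, and Girsanov's theorem gives a unique weak solution.

We also consider a *safeguarded* $\theta$-rule, in which $\theta$ is replaced in (1.4) by
$$\theta\min\big(1,\delta/\|R_t\|_2\big)$$
for a fixed $\delta>0$. The safeguard acts only while the residual is large.

To a rule we associate the response operator $\mathcal J$ and the number $\lambda$ defined by
$$\langle a,\mathcal Jb\rangle=\int\nabla\chi_a\cdot\mathcal Rb\;\pi,\qquad \lambda=\max\operatorname{Re}\operatorname{spec}\mathcal J. \tag{2.3}$$

**Proposition 2.1.** *The operator $\mathcal J$ is compact and $\mathcal JP=0$. For the $\theta$-rule,*
$$\mathcal J=\tfrac\theta2\,\Gamma Q,\qquad \lambda=\max(\theta,0)\,\kappa. \tag{2.4}$$
*In the coordinate case,*
$$1-\kappa=\min_{\operatorname{div}b=0,\ \|b\|_2=1}\ \min_{u\in H^1(\mathbb T^n)}\int|(b,0)-\nabla u|^2\pi\;>0. \tag{2.5}$$

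For a constant field $b$, the inner minimum in (2.5) is $b\cdot D_{\rm eff}b$. Here $D_{\rm eff}\le I$ is the effective diffusion matrix of $\xi(X_t)$ under the exact bias (see [18]). So $1-\kappa$ is the least mobility of $\xi$ under a divergence-free force. It is at most the smallest eigenvalue of $D_{\rm eff}$, with equality if $m=1$.

### 2.3. *Precise statements of the results*

We assume [H1] and [H2] from now on. Nothing is required of $V$ beyond smoothness.

**Proposition 2.2.** *Consider a rule with $\lambda<1$. For small $h$ there is a deterministic field $F^h\in\mathcal V_h$, with $F^h\to\nabla A$ uniformly as $h\to0$, such that the event*
$$\Omega_h=\{F_t\to F^h\text{ as }t\to\infty\}$$
*has positive probability. For PABF, $\mathbb P(\Omega_h)=1$.*

*For the safeguarded $\theta$-rule with $\theta\kappa<1$, one also has $\mathbb P(\Omega_h)=1$, with the same $F^h$ as for the $\theta$-rule, provided $\delta$ is small enough and $h$ is small enough in terms of $\delta$.*

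The results below hold equally for the safeguarded rules. For these, and for PABF, the conditioning on $\Omega_h$ can therefore be dropped.

**Theorem 2.3.** *Consider a rule with $\lambda<1/2$.*

1. *For small $h$, conditionally on $\Omega_h$, $\sqrt{Nt}\,(F_t-F^h)$ converges in law to a centered Gaussian field. Its covariance $\Sigma^h$ is bounded on $L^2$ uniformly in $h$, and for every $a\in L^2$,*
$$\sigma^2(a):=\lim_{h\to0}\langle a,\Sigma^ha\rangle=\int_0^\infty e^{-s}\big\langle e^{s\mathcal J^*}a,\Gamma e^{s\mathcal J^*}a\big\rangle\,ds. \tag{2.6}$$
2. *For the $\theta$-rule with $\theta\kappa<1/2$, this limit is $\sigma_\theta^2(a)=\langle a,\Sigma_\theta a\rangle$, where*
$$\Sigma_\theta=\Gamma+\theta\,\Gamma Q\,(I-\theta Q\Gamma Q)^{-1}Q\Gamma . \tag{2.7}$$
3. *For every rule with $\lambda<1/2$ and every $a\in L^2$,*
$$\sigma^2(a)\ \ge\ \inf_{\operatorname{div}b=0}\langle Pa+b,\Gamma(Pa+b)\rangle\ =\ \lim_{\theta\to-\infty}\sigma_\theta^2(Pa). \tag{2.8}$$

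Formula (2.7) is the precise form of (1.5).

To pass to the free energy, take $\varphi\in L^2(\mathbb T^m)$ with zero mean and let $-\Delta g=\varphi$. Then $\int\varphi A_t=\langle P_h\nabla g,F_t\rangle$. As $h\to0$, the asymptotic variance of this quantity therefore tends to $\sigma^2(\nabla g)/N$.

**Corollary 2.4.** *PABF has the variance of the ideally biased dynamics: $\Sigma_0=\Gamma$. The function $\theta\mapsto\sigma^2_\theta(\nabla g)$ is strictly increasing, unless $Q\Gamma\nabla g=0$, in which case it is constant. In the coordinate case with $\kappa<1/2$,*
$$\sigma^2_{\rm ABF}(\nabla g)-\sigma^2_{\rm PABF}(\nabla g)=\big\langle Q\Gamma\nabla g,(I-Q\Gamma Q)^{-1}Q\Gamma\nabla g\big\rangle\ge0 .$$

This follows from (2.7), since $\theta\mapsto\theta/(1-\theta x)$ is strictly increasing as long as $\theta x<1$.

Beyond the threshold, the rate of convergence itself changes.

**Theorem 2.5.** *Consider a rule with $1/2<\lambda<1$. For small $h$ there is a number $\gamma_h$, with $\gamma_h\to1-\lambda$ as $h\to0$, such that almost surely on $\Omega_h$,*
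$$\lim_{t\to\infty}\frac{\log\|F_t-F^h\|_2}{\log t}=-\gamma_h. \tag{2.9}$$
*For the $\theta$-rule, suppose in addition that*
$$P\Gamma b\neq0\quad\text{for every }b\ne0\text{ such that }Q\Gamma Qb=2\kappa b. \tag{2.10}$$
*Then (2.9) also holds for the free energy error $\|\nabla A_t-P_hF^h\|_2$.*

In the coordinate case with $\kappa>1/2$, a run of ABF thus either fails to converge to $F^h$, or converges with an exponent close to the mobility $1-\kappa<1/2$. The exponent does not depend on the number of replicas.

**Remark 2.6.** Every linear estimator of $\langle\nabla g,\nabla A\rangle$ which is exact on gradients has the form $\langle a,F_t\rangle$ with $Pa=\nabla g$. So (2.8) covers all choices of the rule and of the final linear reconstruction. The bound is the variance obtained when the residual is used as an optimal control variate. The $\theta$-rule approaches it without any knowledge of $\Gamma$.

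**Remark 2.7.** We let $t\to\infty$ first and $h\to0$ afterwards, and we do not treat the critical case $\lambda=1/2$. We do not claim that $\mathbb P(\Omega_h)=1$ for ABF without the safeguard. The results say nothing about the initial exploration phase, in which [11] found that projection can be harmful.

## 3. An example

Consider the coordinate case with $x=(z,y)\in\mathbb T^m\times\mathbb T$, an integer $k\ge2$, and
$$V(z,y)=-c\cos2\pi(y-kz_1)-\varepsilon\cos2\pi(y-z_1).$$
(In trigonometric expressions, $2\pi$ is the usual number.) For $\varepsilon=0$ the free energy is flat and each level set carries a single well. There is no hidden barrier, and the variable $y$ is simply dragged by $z_1$. Let $\mathbf e=(1,0,\dots,0)$ and $I_0(c)=\int_0^1e^{c\cos2\pi s}ds$.

**Proposition 3.1.**

1. *If $\varepsilon=0$ and $c>0$, the top eigenvalue of $Q\Gamma Q$ is simple, with eigenvector $\mathbf e$, and*
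$$\kappa=\big(1-I_0(c)^{-2}\big)\frac{k^2}{1+k^2}.$$
2. *For every $\gamma>0$, the smooth potentials which satisfy $1-\kappa<\gamma$ and (2.10) contain a nonempty $C^1$-open set.*
3. *If $\varepsilon=0$, $c>0$, $m\ge2$ and $g=\cos2\pi(z_1+z_2)$, then $\sigma_0^2(\nabla g)>0$, and there is $\kappa'>0$ such that*
$$\sigma_\theta^2(\nabla g)=\frac{\sigma_0^2(\nabla g)}{1-2\theta\kappa'}\qquad\text{whenever }\theta\kappa<1/2.$$

By (1), ABF is already in the slow regime for $k=2$ and $c=3/2$. By (2), its free energy error can decay with an arbitrarily small exponent. By (3), the gain of negative $\theta$ over PABF can be unbounded.

*Proof.* (1) Put $s=y-kz_1$. In the variables $(z,s)$ the problem is invariant under translations of $z$, so $Q\Gamma Q$ preserves each Fourier mode. Take $b=\hat b\,e^{2\pi iq\cdot z}$ with $\hat b\cdot q=0$ and $|\hat b|=1$. By (4.3) below, $\nabla\chi_b$ is the projection of $(b,0)$ on gradients in $L^2(\pi)$. Testing against $e^{2\pi iq\cdot z}v(s)$ gives
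$$\tfrac12\langle b,\Gamma b\rangle=\max_v\frac{k^2|\hat b_1|^2\,|\mathbb Ev'|^2}{\mathbb E|v'|^2+\mathbb E|2\pi iqv-kv'\mathbf e|^2},$$
where $\mathbb E$ is the mean for the density $e^{c\cos2\pi s}/I_0(c)$.

Projecting on $\hat b$ shows that the last term is at least $k^2|\hat b_1|^2\,\mathbb E|v'|^2$. Over periodic $v$,
$$\max_v\frac{|\mathbb Ev'|^2}{\mathbb E|v'|^2}=1-\min_v\mathbb E|1-v'|^2=1-I_0(c)^{-2}.$$
So $\frac12\langle b,\Gamma b\rangle$ is at most the stated value of $\kappa$. Equality requires $|\hat b_1|=1$ and $qv=0$, hence $q=0$. It does hold for $b=\mathbf e$.

(2) For all $(c,\varepsilon)$, the field $\frac12\Gamma\mathbf e=(\pi\tilde f\chi_{\mathbf e})^\xi$ has the form $\phi(z_1)\mathbf e$. Hence $\mathbf e$ is an eigenvector of $Q\Gamma Q$, and $P\Gamma\mathbf e\neq0$ exactly when $\phi$ is not constant.

The Fourier coefficients of $\phi$ are real analytic in $(c,\varepsilon)\in\mathbb R^2$. Up to terms of order three at the origin,
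$$\phi=\int\partial_1V\,(-\Delta)^{-1}\partial_1V\,dy=\text{const}+\frac{c\varepsilon k}2\Big(\frac12+\frac1{1+k^2}\Big)\cos2\pi(k-1)z_1 .$$
So $\phi$ is nonconstant on a dense set of parameters.

By (1), we can choose $k$ and $c$ such that $1-\kappa<\gamma$ at $\varepsilon=0$. The operator $\Gamma$ depends continuously, in norm, on $V\in C^1$. Near these parameters the top eigenvalue therefore stays simple, with eigenvector $\mathbf e$, and we can pick a point where $\phi$ is nonconstant. Simplicity, (2.10) and the inequality $1-\kappa<\gamma$ persist under small $C^1$ perturbations of that potential.

(3) The field $b=(\partial_1g,-\partial_2g,0,\dots,0)$ is divergence-free. Since $\tilde f$ is parallel to $\mathbf e$, we have $\Gamma(\nabla g-b)=0$, and so $\sigma_\theta^2(\nabla g)=\sigma_\theta^2(b)$.

On the modes $\pm q$ with $q=(1,1,0,\dots,0)$, the quadratic form of $\Gamma$ is the same positive multiple of $|\hat b_1|^2$. The direction of $b$ is that of the projection of $\mathbf e$ on $q^\perp$. Hence $Q\Gamma Qb=2\kappa'b$ for some $\kappa'>0$, and (2.7) concludes. ∎

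## 4. Proofs

Fix $p>n$. Put $B_*=\nabla(A\circ\xi)$ and, for a vector field $B$ on $\mathbb T^n$,
$$L_B=\Delta+(B-\nabla V)\cdot\nabla,\qquad L_B^*\psi=\operatorname{div}\big(\nabla\psi+\psi(\nabla V-B)\big).$$

### 4.1. *The dynamics with a frozen bias*

**Lemma 4.1.** *For $B\in L^p$, there is a unique probability density $\pi_B\in W^{1,p}$ such that $L_B^*\pi_B=0$. The map $B\mapsto\pi_B$ is real analytic. On bounded subsets of $L^p$, it is Lipschitz and $\inf\pi_B$ is bounded away from zero.*

*If $B$ and $\varphi$ are bounded, the equation $-L_B\chi=\varphi-\pi_B(\varphi)$ has a unique mean-zero solution $\chi_B^\varphi\in W^{2,p}\subset C^1$. It depends smoothly on $B\in L^\infty$.*

*Proof.* The embedding $W^{1,p}\subset C^0$ is compact. So $L_B^*:W^{1,p}\to W^{-1,p}$ is a compact perturbation of $\Delta$ and has index zero. Its range annihilates the constants, so its kernel is nontrivial.

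If $\psi$ is in the kernel, Kato's inequality shows that $L_B^*\psi^+$ is a nonnegative distribution. It has zero mass, so it vanishes. By the Harnack inequality [22], $\psi^+$ is either zero or everywhere positive. The kernel is therefore spanned by a positive density, and $L_B^*$ is an isomorphism between the mean-zero subspaces. The formula $\pi_B=1-(L_B^*)^{-1}L_B^*1$ gives analyticity.

The inverse is bounded on bounded subsets of $L^p$. Otherwise there would be $B_j\rightharpoonup B$ and mean-zero functions $\psi_j$ of norm one with $L^*_{B_j}\psi_j\to0$. A subsequence of $\psi_j$ converges uniformly to a mean-zero element of $\ker L_B^*$, that is, to zero. Then $\Delta\psi_j\to0$ in $W^{-1,p}$, a contradiction. This gives the Lipschitz bound. The same compactness shows that $B_j\rightharpoonup B$ implies $\pi_{B_j}\to\pi_B$ uniformly, which gives the lower bound.

For bounded $B$, the operator $L_B:W^{2,p}\to L^p$ has index zero. Its kernel consists of the constants, by the strong maximum principle. Its range is therefore the annihilator of $\pi_B$, and the last claims follow. ∎

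The binned mean force measured under the bias $B$ is
$$\mathcal G_h(B)=\frac{\Pi_h(f\pi_B)^\xi}{\Pi_h\pi_B^\xi}.$$
Let $\nabla u_B$ be the projection of $B$ on gradients in $L^2(\pi)$, normalized by $\int u_B\pi=0$. Define
$$KB=(\pi\tilde fu_B)^\xi .$$
For $r\in\{2,p\}$, the operator $K$ maps $L^r$ boundedly into $W^{1,r}$, so it is compact from $L^r$ to $L^r$. By (2.1), $\langle a,KB\rangle=\int\nabla\chi_a\cdot B\,\pi$. In other words,
$$\mathcal J=K\mathcal R. \tag{4.1}$$

**Lemma 4.2.**

1. *If $\nabla(g\circ\xi)$ and $\rho$ stay in a bounded subset of $L^p$, then*
$$\|\mathcal G_h(\nabla(g\circ\xi)+\rho)-\nabla A\|_\infty\le C(h+\|\rho\|_p).$$
2. *For $r\in\{2,p\}$, $\|D\mathcal G_h(B)-K\|_{L^r\to L^r}\to0$ as $h\to0$ and $\|B-B_*\|_p\to0$.*

*Proof.* For $B=\nabla(g\circ\xi)$, the density $\pi_B$ is proportional to $e^{-V+g\circ\xi}$. By (1.1), the value of $\mathcal G_h(B)$ on a bin is then a weighted average of $\nabla A$ over that bin. This proves (1) for $\rho=0$, and Lemma 4.1 gives the general case.

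For (2), we compute
$$D\mathcal G_h(B)\dot B=\frac{\Pi_h\big((f-\mathcal G_h(B))\,\dot\pi\big)^\xi}{\Pi_h\pi_B^\xi},\qquad \dot\pi=(L_B^*)^{-1}\operatorname{div}(\pi_B\dot B).$$
At $B=B_*$ we have $\dot\pi=\pi u_{\dot B}$. In the stated limit, $\pi_B\to\pi$ and $\mathcal G_h(B)\to\nabla A$ uniformly. By the Sobolev inequality, $L_B^*\to L_{B_*}^*$ in norm from $W^{1,r}$ to $W^{-1,r}$. Hence $D\mathcal G_h(B)-\Pi_hK\to0$ in norm. Finally $\Pi_hK\to K$ in norm, since $K$ is compact. ∎

### 4.2. *Proof of Proposition 2.1*

Compactness follows from (4.1). By (2.1) and (1.1),
$$\int\nabla\chi_a\cdot\nabla(g\circ\xi)\,\pi=\int(a\cdot\tilde f)\,g\,\pi=0, \tag{4.2}$$
so $\mathcal JP=0$.

Let $b$ be smooth and divergence-free. Since $w_j\cdot\nabla\xi_k=\delta_{jk}$, (1.1) gives $\operatorname{div}(\pi\sum_jb_jw_j)=-\pi\,b\cdot\tilde f$. Therefore
$$\int\Big(\sum_jb_jw_j\Big)\cdot\nabla v\,\pi=\int(b\cdot\tilde f)\,v\,\pi=\int\nabla\chi_b\cdot\nabla v\,\pi\qquad\forall v\in H^1. \tag{4.3}$$
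By density, this holds for all divergence-free $b\in L^2$. Taking $v=\chi_a$ and using (4.2), we obtain $\mathcal J=\frac\theta2\Gamma Q$ for the $\theta$-rule. This operator has the same nonzero spectrum as $\frac\theta2Q\Gamma Q$, which proves (2.4).

In the coordinate case, (4.3) and Pythagoras' theorem give
$$\tfrac12\langle b,\Gamma b\rangle=\|b\|_2^2-\min_u\int|(b,0)-\nabla u|^2\pi .$$
The maximum over unit divergence-free fields is attained, since $\Gamma$ is compact. If it were equal to one, we would have $(b,0)=\nabla u$. Then $b$ would be a divergence-free gradient, hence zero. This proves (2.5). ∎

### 4.3. *The discrete equilibrium*

**Lemma 4.3.** *Let $\lambda<1$. For small $h$, the equation $F=\mathcal G_h(\mathcal R_hF)$ has a solution $F^h$ such that $F^h\to\nabla A$ uniformly and $B^h:=\mathcal R_hF^h\to B_*$ in $L^p$. Moreover,*
$$J_h:=D\mathcal G_h(B^h)\mathcal R_h\longrightarrow\mathcal J\quad\text{in norm on }L^2.$$
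*Define symmetric operators $\Gamma_h$ by*
$$\langle a,\Gamma_ha\rangle=2\int\big|\nabla\chi_{B^h}^{\varphi_a}\big|^2\pi_{B^h},\qquad \varphi_a=\frac{\Pi_ha}{\Pi_h\pi_{B^h}^\xi}\cdot(f-F^h). \tag{4.4}$$
*They are uniformly bounded, and $\langle a,\Gamma_ha\rangle\to\langle a,\Gamma a\rangle$ for every $a\in L^2$.*

*Proof.* By [H2] and interpolation, $\mathcal R_h\nabla A\to B_*$ in $L^p$. By [H2] and density, $\mathcal R_h^*\to\mathcal R^*$ strongly in $L^{r'}$ for $r\in\{2,p\}$. Since $K$ is compact, it follows that $K\mathcal R_h\to\mathcal J$ in norm on $L^r$.

The operator $\mathcal J$ is compact on $L^p\subset L^2$, and $1$ is not an eigenvalue. So $I-\mathcal J$ is invertible on $L^p$. Consider the map
$$F\mapsto F-(I-\mathcal J)^{-1}\big(F-\mathcal G_h(\mathcal R_hF)\big).$$
By Lemma 4.2, for small $h$ it is $\frac12$-Lipschitz on a fixed ball of $L^p$ around $\nabla A$, and it moves $\nabla A$ by $o(1)$. It therefore has a fixed point $F^h$, which tends to $\nabla A$ in $L^p$. Then $B^h\to B_*$ in $L^p$. Lemma 4.2 gives the uniform convergence of $F^h$ and the convergence of $J_h$.

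Next, $\pi_{B^h}(\varphi_a)=0$, $\|\varphi_a\|_2\le C\|a\|_2$, and $\varphi_a\to a\cdot\tilde f$ in $L^2$. Also $L_{B^h}\to L_{B_*}$ in norm from $H^1$ to $H^{-1}$. So the estimate $\|\nabla\chi\|_2\le C\|L_{B^h}\chi\|_{H^{-1}}$ holds uniformly for small $h$. It gives the uniform bound on $\Gamma_h$, and the convergence $\nabla\chi_{B^h}^{\varphi_a}\to\nabla\chi_a$ in $L^2$. ∎

Since the operators are compact, $\lambda_h:=\max\operatorname{Re}\operatorname{spec}J_h$ tends to $\lambda$. We set $\gamma_h=1-\lambda_h$.

The equilibrium residual $R^h=(I-P_h)F^h$ tends to zero in $L^2$. For small $h$, the safeguard is therefore inactive near $F^h$.

### 4.4. *Reduction to a stochastic approximation*

Fix a small $h$, and let $(\mathcal F_t)$ be the filtration of the process. With or without the safeguard, $B_t$ is a Lipschitz function of $F_t$. It stays in a bounded subset of a finite-dimensional space $\mathcal B\subset L^\infty$.

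**Lemma 4.4.** *For every bounded Borel function $\varphi$,*
$$\frac1N\sum_l\int_0^t\varphi(X^l_s)\,ds=\int_0^t\pi_{B_s}(\varphi)\,ds+M^\varphi_t+O(\log(2+t)),$$
*where the constant is deterministic and*
$$M^\varphi_t=\frac{\sqrt2}N\sum_l\int_0^t\nabla\chi^\varphi_{B_s}(X_s^l)\cdot dW^l_s .$$
*The derivative of the bracket $[M^\varphi]_t$ is bounded. Almost surely on $\Omega_h$,*
$$[M^\varphi]_t/t\to\tfrac2N\,\pi_{B^h}\big(|\nabla\chi^\varphi_{B^h}|^2\big). \tag{4.5}$$

*Proof.* Apply Itô's formula to $\chi^\varphi_{B_t}(X^l_t)$. To justify it, mollify in $x$. The functions, their gradients and their derivatives in $B$ converge uniformly. By the Poisson equation, the Laplacians converge boundedly at each common Lebesgue point of $\varphi$ and of a basis of $\mathcal B$. The process spends no time in the remaining null set.

Besides the martingale, Itô's formula produces bounded boundary terms, and a term bounded by a constant times the total variation of $B_s$ on $[0,t]$. By (1.3),
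$$|dF_t(i)|\le2\|f\|_\infty\,d\log\nu_t(i),$$
so this variation is $O(\log(2+t))$.

The bracket has bounded derivative, so $M^\varphi_t=O(t^{1/2+\epsilon})$ almost surely, for every $\epsilon>0$. On $\Omega_h$, $\nabla\chi^\varphi_{B_s}\to\nabla\chi^\varphi_{B^h}$ uniformly. The first assertion, applied to the function $|\nabla\chi^\varphi_{B^h}|^2$, then gives (4.5). ∎

Let $\Phi=(1_{C_i},1_{C_i}f)_i$ and
$$Y_t=t^{-1}\big(\nu_t(i),\nu_t(i)F_t(i)\big)_i .$$
For a vector $Y$ with positive counts, let $\mathsf F(Y)\in\mathcal V_h$ be the field of ratios, so that $F_t=\mathsf F(Y_t)$. Let $H(Y)=\pi_B(\Phi)$, where $B$ is the bias associated with $\mathsf F(Y)$. Lemma 4.4 gives, for $t\ge1$,
$$dY_t=\big(H(Y_t)-Y_t\big)\frac{dt}t+\frac{d\Xi_t}t,\qquad \Xi_t=M^\Phi_t+O(\log(2+t)). \tag{4.6}$$
The process $Y_t$ is absolutely continuous, with $|\dot Y_t|\le C/t$. Lemmas 4.1 and 4.4 also show that $\liminf\nu_t(i)/t>0$ almost surely.

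The point $Y_*=\pi_{B^h}(\Phi)$ is a fixed point of $H$, and $H$ is analytic near it. Up to null sets, $\Omega_h=\{Y_t\to Y_*\}$. Put
$$y_t=Y_t-Y_*,\qquad \Lambda=DH(Y_*)-I,\qquad \mathsf D=D\mathsf F(Y_*).$$
Since $H$ factors through $\mathsf F$, we can write $DH(Y_*)=\mathsf E\mathsf D$, where $\mathsf D\mathsf E$ is the restriction of $J_h$ to $\mathcal V_h$. Consequently
$$\mathsf D\Lambda=(J_h-I)\mathsf D,\qquad \max\operatorname{Re}\operatorname{spec}\Lambda=-\gamma_h .$$

**Lemma 4.5.** *We have $\mathbb P(\Omega_h)>0$. Almost surely on $\Omega_h$, $|y_t|=O(t^{-\alpha})$ for every $\alpha<\min(\gamma_h,1/2)$.*

*Proof.* Take $0<\alpha<\alpha'<\min(\gamma_h,1/2)$, so that $\|\tau^\Lambda\|\le C\tau^{-\alpha'}$ for $\tau\ge1$. As long as $y_s$ remains small,
$$y_t=(t/T)^\Lambda y_T+\int_T^t(t/s)^\Lambda\,\frac{O(|y_s|^2)\,ds+d\Xi_s}s .$$
Let $E_T$ be the event that $|\Xi_s-\Xi_T|\le s^{1-\alpha'}$ for all $s\ge T$. On $E_T$, an integration by parts bounds the contribution of $d\Xi$ by $CT^{-\alpha'}(t/T)^{-\alpha}$. The function $U(t)=\sup_{T\le s\le t}(s/T)^\alpha|y_s|$ then satisfies
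$$U(t)\le C\big(|y_T|+T^{-\alpha'}\big)+CU(t)^2 .$$
By continuity, there is $\eta>0$ such that $U$ remains bounded on the event $E_T\cap\{|y_T|\le\eta\}$, for all large $T$.

Almost surely, $E_T$ holds for all large $T$. This proves the rate on $\Omega_h$.

By Doob's inequality on dyadic intervals, $\mathbb P(E_T\mid\mathcal F_T)\ge1/2$ for large $T$. By Girsanov's theorem, the law of the replicas on $[0,T]$ is equivalent to their law under the frozen bias $B^h$. Under the frozen bias, $y_T\to0$ by the ergodic theorem. So $\mathbb P(|y_T|\le\eta)>0$ for all large $T$, and $\mathbb P(\Omega_h)>0$. ∎

Put $e_t=\mathsf Dy_t$ and $\widetilde M=\mathsf DM^\Phi$. Computing $\mathsf D$ shows that $\langle a,\widetilde M_t\rangle=M_t^{\varphi_a}$, with $\varphi_a$ as in (4.4). On $\Omega_h$, for $\alpha$ as in Lemma 4.5, we have $F_t-F^h=e_t+O(t^{-2\alpha})$ and
$$e_t=t^{J_h-I}e_1+\int_1^t(t/s)^{J_h-I}\,\frac{d\widetilde M_s+d\varrho_s+O(s^{-2\alpha})\,ds}s,\qquad \varrho_s=O(\log(2+s)). \tag{4.7}$$

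### 4.5. *Proof of Proposition 2.2*

By Lemmas 4.3 and 4.5, it remains to prove almost sure convergence for the safeguarded $\theta$-rule. This includes PABF.

Almost surely, the curve $s\mapsto Y_{e^s}$ is Lipschitz, its counts are bounded away from zero, and $\Xi_t=o(t)$. By (4.6), every locally uniform limit of its translates to $+\infty$ is a bounded solution of
$$\dot Y=H(Y)-Y,\qquad s\in\mathbb R,$$
with $|\mathsf F(Y)|\le\|f\|_\infty$. It suffices to show that $\mathsf F(Y)\equiv F^h$ for every such solution. Denote by $F(s)$, $R(s)$, $B(s)$ and $\nu(s)$ the associated force, residual, bias and counts. Below, $o(1)$ denotes a quantity which is uniformly small when $\delta$ is small and $h$ is small in terms of $\delta$.

*Localization.* Since the solution is bounded,
$$Y(s)=\int_{-\infty}^se^{s'-s}H(Y(s'))\,ds'. \tag{4.8}$$
The residual term of $B(s)$ has $L^2$ norm at most $C\delta$. It is bounded in $L^{2p}$ by [H1], so it is $o(1)$ in $L^p$. By Lemma 4.2(1), $\mathcal G_h(B(s))=\nabla A+o(1)$ uniformly.

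By (4.8), the value of $F(s)$ on a bin is an average of the values of $\mathcal G_h(B(s'))$ on that bin. Hence $F(s)=\nabla A+o(1)$ uniformly, and $B(s)=B_*+o(1)$ in $L^p$. It follows that $\pi_{B(s)}^\xi=1+o(1)$. Using (4.8) again,
$$\omega_i(s):=\pi_{B(s)}(1_{C_i})/\nu(s)(i)=1+o(1).$$

*Contraction.* The error $e=F-F^h$ satisfies, bin by bin,
$$\dot e=\omega\,\big(\mathcal G_h(B)-\mathcal G_h(B^h)-e\big).$$
Let $\tau=\min(1,\delta/\|R\|_2)$, and let $\mathcal R^{\tau\theta}_h$ be the operator of the $\tau\theta$-rule. Then
$$B-B^h=\mathcal R_h^{\tau\theta}e+\theta(\tau-1)\sum_jR^{h}_jw_j .$$
If $\tau<1$, then $\|e\|_2\ge\|R-R^h\|_2\ge\delta/2$. The last term therefore always has $L^2$ norm at most $C\delta^{-1}\|R^h\|_2\|e\|_2=o(1)\|e\|_2$. Lemma 4.2(2) and Proposition 2.1 now give
$$\big\|\dot e+e-\tfrac{\tau\theta}2\Gamma Qe\big\|_2\le o(1)\|e\|_2 .$$
Let $\mathcal L=\|Qe\|_2^2+\eta\|Pe\|_2^2$, with $\eta>0$. Since $\lambda=\max(\theta,0)\kappa$, we obtain
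$$\dot{\mathcal L}\le-\Big(2(1-\lambda)-\tfrac{\eta\theta^2}4\|\Gamma\|^2\Big)\|Qe\|_2^2-\eta\|Pe\|_2^2+o(1)\|e\|_2^2 .$$
Fix $\eta$ small, and then choose $\delta$ and $h$. This gives $\dot{\mathcal L}\le-c\,\mathcal L$ with $c>0$. Since $\mathcal L$ is bounded on $\mathbb R$, it vanishes identically. ∎

### 4.6. *Proof of Theorem 2.3*

(1) For small $h$ we have $\gamma_h>1/2$. Take $\alpha\in(1/4,1/2)$ in (4.7), and integrate the term $d\varrho$ by parts. Almost surely on $\Omega_h$,
$$\sqrt{Nt}\,\langle a,F_t-F^h\rangle=\mathcal N_t+o(1),\qquad \mathcal N_t=\sqrt{Nt}\int_1^t\frac1s\,\big\langle a,(t/s)^{J_h-I}d\widetilde M_s\big\rangle .$$
For fixed $t$, $\mathcal N_t$ is the terminal value of a continuous martingale. Its bracket $\beta_t$ is bounded by a deterministic constant, uniformly in $t$. By (4.5) and the change of variable $s\mapsto\log(t/s)$, almost surely on $\Omega_h$,
$$\beta_t\to\langle a,\Sigma^ha\rangle:=\int_0^\infty e^{-s}\big\langle e^{sJ_h^*}a,\Gamma_he^{sJ_h^*}a\big\rangle\,ds .$$

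Let $E\in\mathcal F_T$. The contribution of $[1,T]$ to $\mathcal N_t$ and to $\beta_t$ tends to zero as $t\to\infty$. The exponential martingale therefore gives
$$\mathbb E\big[e^{i\mathcal N_t+\beta_t/2}1_E\big]\to\mathbb P(E).$$
The integrand is uniformly bounded, so this extends to all $E\in\mathcal F_\infty$. Taking $E=\Omega_h$ proves the conditional central limit theorem.

Since $J_h\to\mathcal J$ in norm, there is $\lambda'<1/2$ such that $\|e^{sJ_h}\|\le Ce^{\lambda's}$ for all small $h$. Lemma 4.3 and dominated convergence give the uniform bound on $\Sigma^h$ and the limit (2.6).

(2) The operator $\Sigma_\theta$ of (2.7) is symmetric, and $Q\Sigma_\theta=(I-\theta Q\Gamma Q)^{-1}Q\Gamma$. Hence
$$\Sigma_\theta=\Gamma+\theta\,\Gamma Q\Sigma_\theta=\Gamma+\theta\,\Sigma_\theta Q\Gamma .$$
We average these two identities and use $\mathcal J=\frac\theta2\Gamma Q$. This gives
$$\Sigma_\theta=\Gamma+\mathcal J\Sigma_\theta+\Sigma_\theta\mathcal J^* ,$$
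and therefore
$$\frac d{ds}\Big(e^{-s}e^{s\mathcal J}\Sigma_\theta e^{s\mathcal J^*}\Big)=-e^{-s}e^{s\mathcal J}\Gamma e^{s\mathcal J^*}.$$
Integrating over $(0,\infty)$ identifies $\Sigma_\theta$ with (2.6).

(3) Since $\mathcal JP=0$, we have $Pe^{s\mathcal J^*}a=Pa$ for all $s$. So the scalar product in (2.6) is at least the infimum in (2.8), which proves the inequality.

For $\theta<0$, minimizing a quadratic functional and comparing with (2.7) gives
$$\sigma_\theta^2(Pa)=\min_{\operatorname{div}b=0}\Big\{\langle Pa+b,\Gamma(Pa+b)\rangle+\frac{\|b\|_2^2}{|\theta|}\Big\}.$$
As $\theta\to-\infty$, the right-hand side decreases to the infimum in (2.8). ∎

### 4.7. *Proof of Theorem 2.5*

For small $h$ we have $0<\gamma_h<1/2$. Lemma 4.5 gives the upper bound on the error in (2.9). We have to show that the slowest mode is almost surely excited. The quadratic terms in (4.7) may be larger than the noise, so we first remove them by Koenigs' construction.

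*A linearizing coordinate.* Let $\mu$ be an eigenvalue of $DH(Y_*)$ with $\operatorname{Re}\mu=\lambda_h$, and let $\ell$ be an associated left eigenvector. Fix $\alpha\in(\gamma_h/2,\gamma_h)$. On a complex neighborhood of $Y_*$, the flow $\Psi_s$ of $\dot Y=H(Y)-Y$ satisfies $|\Psi_s(Y)-Y_*|\le Ce^{-\alpha s}|Y-Y_*|$. The $s$-derivative of
$$e^{(1-\mu)s}\,\ell\cdot(\Psi_s(Y)-Y_*)$$
is therefore $O(e^{(\gamma_h-2\alpha)s}|Y-Y_*|^2)$. So this function converges uniformly, as $s\to\infty$, to a holomorphic function $\zeta$. Near $Y_*$,
$$\zeta(Y_*+y)=\ell\cdot y+O(|y|^2),\qquad \nabla\zeta(Y)\cdot(H(Y)-Y)=(\mu-1)\zeta(Y).$$
Extend $\zeta$ from a smaller real neighborhood to a smooth function with compact support. On $\Omega_h$ and for large $t$, (4.6) gives
$$d\big(t^{1-\mu}\zeta(Y_t)\big)=t^{-\mu}\nabla\zeta(Y_t)\cdot d\Xi_t .$$
The martingale part converges, because $\lambda_h>1/2$. We integrate the logarithmic part of $\Xi$ by parts, using $|\dot Y_t|\le C/t$. Thus $t^{1-\mu}\zeta(Y_t)$ has a limit $Z$ on $\Omega_h$, and
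$$t^{\mu-1/2}Z=\sqrt t\,\zeta(Y_t)+\mathcal N_t+o(1),\qquad \mathcal N_t=t^{\mu-1/2}\int_t^\infty s^{-\mu}\,\nabla\zeta(Y_s)\cdot dM^\Phi_s . \tag{4.9}$$

*The limit is not zero.* The brackets of $\operatorname{Re}\mathcal N_t$ and $\operatorname{Im}\mathcal N_t$ are uniformly bounded. By (4.5), they converge on $\Omega_h$ to constants whose sum is
$$\frac2{N(2\lambda_h-1)}\,\pi_{B^h}\big(|\nabla\chi_{B^h}^{\ell\cdot\Phi}|^2\big).$$
If this sum vanished, $\ell\cdot\Phi$ would be constant almost everywhere. Then $\ell\cdot H$ would be constant, which contradicts $\ell\,DH(Y_*)=\mu\ell\neq0$. After multiplying $\ell$ by $i$ if necessary, we may therefore assume that the bracket $\beta_t$ of $\operatorname{Re}\mathcal N_t$ tends to some $\beta>0$ on $\Omega_h$.

Let $E=\Omega_h\cap\{Z=0\}$, and choose events $E_t\in\mathcal F_t$ with $\mathbb P(E\triangle E_t)\to0$. Conditioning on $\mathcal F_t$ gives
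$$\Big|\mathbb E\Big[e^{i\operatorname{Re}(\sqrt t\,\zeta(Y_t)+\mathcal N_t)+\beta_t/2}\,1_{E_t}\Big]\Big|=\Big|\mathbb E\Big[e^{i\operatorname{Re}(\sqrt t\,\zeta(Y_t))}1_{E_t}\Big]\Big|\le\mathbb P(E_t).$$
By (4.9), the left-hand side tends to $e^{\beta/2}\,\mathbb P(E)$. Hence $\mathbb P(E)=0$.

Since $2\alpha>\gamma_h$, it follows that $t^{\gamma_h}|\ell\cdot y_t|\to|Z|>0$ almost surely on $\Omega_h$. Moreover $\mu\ell=\ell\,\mathsf E\mathsf D$, so $|\ell\cdot y_t|\le C\|e_t\|_2$. Therefore
$$\liminf_{t\to\infty}t^{\gamma_h}\|e_t\|_2>0. \tag{4.10}$$
Together with $F_t-F^h=e_t+O(t^{-2\alpha})$, this proves (2.9).

*The free energy.* Consider the $\theta$-rule and assume (2.10). The operator $\mathcal J=\frac\theta2\Gamma Q$ vanishes on gradients, and $Q\mathcal J$ is symmetric. So its eigenvalue $\theta\kappa$ is semisimple, with finite-dimensional eigenspace
$$\mathcal E=\{\Gamma b:\ Q\Gamma Qb=2\kappa b\}.$$
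By (2.10), $P$ is injective on $\mathcal E$.

Let $\mathcal S_h$ be the spectral projector of $J_h$ on its eigenvalues near $\theta\kappa$. It converges in norm to a projector on $\mathcal E$. By [H1], there is $c>0$ such that $\|P_he\|_2\ge c\|e\|_2$ on the range of $\mathcal S_h$, for all small $h$.

The other eigenvalues of $J_h$ have real parts strictly smaller than $\lambda_h$. Apply $I-\mathcal S_h$ to (4.7) and integrate the terms $d\widetilde M$ and $d\varrho$ by parts. Since $\gamma_h<\min(2\alpha,1/2)$, this gives
$$(I-\mathcal S_h)e_t=o(t^{-\gamma_h}).$$
With (4.10), we conclude that $\|P_h(F_t-F^h)\|_2\ge\frac c2\|F_t-F^h\|_2$ for large $t$. Since also $\|P_h\|_{L^2\to L^2}\le1$, the two errors have the same exponent. ∎
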